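# The structured group Lasso when compatibility fails in some directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The oracle inequality of van de Geer for the group Lasso with within group structure has a compatibility constant in its denominator. A single linear dependency between the groups can make this constant zero, and we show that it can slow the estimator down to the rate $n^{-1/2}$, whatever the tuning. We let a semidefinite program choose the within group norms from the design. The resulting estimator satisfies an oracle inequality in which the smallest eigenvalue of the population Gram matrix is replaced by the $(r+1)$-th smallest. With $s$ active groups the price is an additive term $sr/n$, which no choice of norms can avoid in general. Hidden factors of any strength are allowed as well. For Sobolev weights of order $m$, as many as $n^{1/(2m+1)}$ eigenvalues may vanish without changing the rate.

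*Keywords and phrases:* concurvity, group Lasso, oracle inequality, semidefinite programming.

## 1. Introduction

Consider the linear model with $p\ge2$ groups of $T$ co-variables,
$$Y=X\beta^0+\epsilon=\sum_{j=1}^pX_j\beta_j^0+\epsilon,\qquad \epsilon\sim\mathcal N(0,I_n).$$
The design is fixed, with Gram matrix $\hat\Sigma=X^\top X/n$. We assume only that the diagonal entries of $\hat\Sigma$ are at most 2. Weights $0<w_1\le\dots\le w_T<\infty$, collected in a diagonal matrix $W$, express that later variables in a group matter less. We write $\|b\|_A^2=b^\top Ab$. For $S\subset\{1,\dots,p\}$, the vector $\beta_S$ is $\beta$ with the groups outside $S$ set to zero.

Following Meier et al. [12], van de Geer [18] penalizes least squares by $\lambda\sum_j\|\beta_j\|_2+\lambda\mu\sum_j\|W\beta_j\|_2$. Her Theorem 6.1 is an oracle inequality with remainder of order $\lambda^2|S|/\phi^2(S)$. Here $\phi(S)$ is a compatibility constant of a matrix $\Sigma$ close to $\hat\Sigma$. When $\Sigma$ has identity diagonal blocks, its smallest eigenvalue can serve as $\phi^2(S)$.

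Much has been improved since. For $w_t=t^m$ and $s$ active groups, Koltchinskii and Yuan [11] and Raskutti et al. [14] obtain the minimax rate $s(n^{-2m/(2m+1)}+\log p/n)$. Tan and Zhang [16] treat general function classes. Yao and Zhang [19] obtain leading constant one, adapt to the smoothness, and weaken the restriction on $s$. All these fast rates rest on a condition of compatibility type, which one near dependency between groups (concurvity, see Buja et al. [1]) can destroy. Averaging over all subsets of groups needs no such condition (Suzuki [15]), but is not known to be feasible in polynomial time. See Zhang et al. [20] for a complexity barrier.

We weaken the condition on the design and keep polynomial time. The estimator is
$$\hat\beta\in\arg\min_\beta\Big\{\|Y-X\beta\|_2^2/n+\mathrm{pen}(\beta)\Big\},\qquad \mathrm{pen}=\mathrm{pen}_1+\mathrm{pen}_2,\tag{1.1}$$
$$\mathrm{pen}_1(\beta)=\lambda\sum_j\|\beta_j\|_{D_j},\qquad \mathrm{pen}_2(\beta)=\lambda\mu\sum_j\|W\beta_j\|_2 .$$
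The matrices $D_j$, which equal $I$ in [18], are computed from $X$. Let $\rho_1\le\rho_2\le\cdots$ be the eigenvalues of $\Sigma$. Our main result gives a remainder of order
$$\frac{\lambda^2s}{\rho_{r+1}}+\frac{sr}{n}$$
for every $r$ at which $\hat\Sigma$ is close enough to $\Sigma$. Neither $\Sigma$ nor $r$ has to be known, and the support and coefficients are arbitrary.

The closest earlier work is that of Kelner et al. [8, 9], who study out-of-sample prediction for $T=1$ and Gaussian designs with a few outlying eigenvalues or latent variables. In [8] the covariance is known, and each small eigenvalue costs $s^{O(s)}/n$. The idea of computing a rescaling of the Lasso from the design is from [9], where the risk bounds are at least quadratic in $s$. Our in-sample bound is linear in $s$ and additive in $r$. To our knowledge it is new even for $T=1$. We also draw on the reweighting lemma of Cohen et al. [2], which reduces the leverage scores of a known subspace by shrinking few coordinates, and on the verifiable recovery conditions of [5, 7]. For factor adjustment by principal components, see Fan et al. [6].

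Section 2 fixes the tuning, Section 3 treats the noise, and Section 4 defines the distance between $\hat\Sigma$ and $\Sigma$. Section 5 contains the new design condition and the construction of the $D_j$, which is the main step. The oracle inequalities are in Section 6, examples in Section 7, and the proofs in Section 8.

## 2. The effective group size

Fix $\mu>0$ and $x>0$, and put
$$d=\sum_{t=1}^T\min\{1,(\mu w_t)^{-2}\},\qquad \lambda=20\sqrt{\frac{d+x+\log p}{n}} .$$
The hidden truncation level $T_0$ of [18] is the smallest positive integer with $T_0^2\ge n\sum_{t>T_0}w_t^{-2}$. Thus
$$d\le T_0+T_0^2/(n\mu^2).$$
It follows that $\lambda\le4\lambda'$ whenever the pair $(\lambda',\mu)$ is allowed in Theorem 6.1 of [18].

The natural choice is $\mu^2=T_0/n$, which gives $d\le2T_0$. For $w_t=t^m$ with $m>1/2$ we have $T_0=O(n^{1/(2m+1)})$, and this is the exact order when $T=n$.

## 3. Splitting the noise

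A *scaling* is a block diagonal matrix $D$ with positive semidefinite $T\times T$ blocks $D_j$. We write $D_j^\mu=D_j+\mu^2W^2$. If $D_j$ is small in some direction, the penalty no longer controls the noise there. That part of the noise is assigned to a symmetric $n\times n$ matrix $P$ satisfying
$$0\preceq P\preceq I,\qquad X_j^\top(I-P)X_j/n\preceq2D_j^\mu\quad\text{for all } j.\tag{3.1}$$
Dalalyan et al. [4] use a similar splitting, with a projection, for the Lasso.

**Lemma 3.1.** *Let $(D,P)$ be non-random and satisfy (3.1). With probability at least $1-2e^{-x}$, for all $\beta$,*
$$|\epsilon^\top X\beta|/n\le\frac{\sqrt{\operatorname{tr}P}+\sqrt{2x}}{\sqrt n}\,\|\beta\|_{\hat\Sigma}+\frac18\,\mathrm{pen}(\beta).$$

## 4. Comparing quadratic forms blockwise

For a symmetric matrix $B$ with $T\times T$ blocks $B_{jk}$, write $B_j=B_{jj}$ and
$$[B]_D=\max_{j,k}\big\|(D_j^\mu)^{-1/2}B_{jk}(D_k^\mu)^{-1/2}\big\|_{\rm op}.$$
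The bound $[B]_D\le\eta$ is equivalent to
$$\begin{pmatrix}\eta D_j^\mu&B_{jk}\\B_{kj}&\eta D_k^\mu\end{pmatrix}\succeq0\quad\text{for all }j,k.\tag{4.1}$$
These are linear matrix inequalities in the pair $(D,B)$.

**Lemma 4.1.** *For all $\beta$ we have $\lambda^2|\beta^\top B\beta|\le[B]_D\,\mathrm{pen}^2(\beta)$. Moreover $[B]_I\le d\|B\|_\infty$, where $\|B\|_\infty$ is the largest absolute entry.*

So the entrywise closeness used in [18] implies closeness in the present sense.

## 5. Compatibility with exceptional directions

**Definition.** The design is *compatible up to $(r,h)$*, with constants $\phi>0$ and $\delta\ge0$, if there exist a symmetric matrix $\Sigma$, a scaling $A$, a subspace $\mathcal L\subset\mathbb R^{pT}$ of codimension at most $r$, and an orthogonal projection $\Pi$ on $\mathbb R^n$ of rank at most $h$, such that
$$[\hat\Sigma-\Sigma]_A\le\delta,\qquad \beta^\top\Sigma\beta\ge\phi^2\|\beta\|_A^2\quad\text{for all }\beta\in\mathcal L,\tag{5.1}$$
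$$X_j^\top(I-\Pi)X_j/n\preceq A_j^\mu\quad\text{for all }j.\tag{5.2}$$

Two special cases explain the definition.

*Small eigenvalues.* Suppose $\hat\Sigma_j=I$, as in [18], and take $A=I$, $\Pi=0$. For any $\Sigma$ with $\rho_{r+1}>0$, the design is compatible up to $(r,0)$ with $\phi^2=\rho_{r+1}$ and $\delta=[\hat\Sigma-\Sigma]_I$. For $r=0$ this is the non-singular case of [18].

*Perturbations of low rank.* Suppose $X=X^0+H$, where $X^0$ is compatible up to $(0,0)$ and $H$ has rank $r$ and any size. Then $X$ is compatible up to $(r,r)$ with the same constants. To see this, take $\mathcal L=\ker H$, let $\Pi$ project on the range of $H$, and add the difference of the two Gram matrices to $\Sigma$.

The objects in the definition are unknown. The following ones can be computed.

**Definition.** A *certificate of order $s\in\{1,\dots,p\}$* consists of a pair $(D,P)$ satisfying (3.1), a symmetric matrix $B$ and a number $\kappa\ge0$, such that
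$$D\preceq\kappa\hat\Sigma+B,\qquad[B]_D\le\frac1{16s}.\tag{5.3}$$
Its *cost* is $\lambda^2s\kappa+\operatorname{tr}P/n$. The minimal cost is denoted by $\Gamma(s)$.

By (4.1), minimizing the cost is a semidefinite program of size polynomial in $n$ and $pT$. The point $D=B=0$, $\kappa=0$, $P=I$ is feasible, and there are strictly feasible points near it. The diagonal blocks of (5.3) give $D_j\preceq\kappa\hat\Sigma_j+D_j^\mu/16$, so certificates of bounded cost form a compact set. Hence the minimum is attained, and standard methods find a certificate of cost at most $\Gamma(s)+1/n$ in polynomial time.

**Lemma 5.1.** *For a certificate of order $s$, all $|S|\le s$ and all $\beta$,*
$$\mathrm{pen}_1(\beta_S)\le\lambda\sqrt{s\kappa}\,\|\beta\|_{\hat\Sigma}+\tfrac14\mathrm{pen}(\beta).$$

The next theorem says that exceptional directions can always be repaired by changing the norms within the groups.

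**Theorem 5.2.** *Suppose the design is compatible up to $(r,h)$ with constants $\phi,\delta$, and that*
$$2^{11}\,s\,\delta\sqrt{\max(r,1)}\le\phi^2.\tag{5.4}$$
*Then there is a certificate of order $s$ with $\kappa\le8/\phi^2$ and $\operatorname{tr}P\le256sr+h$.*

## 6. A sparsity oracle inequality

**Theorem 6.1.** *Let $\hat\beta$ be the estimator (1.1), with $D$ taken from a certificate of order $s$ and minimal cost. For every design, with probability at least $1-2e^{-x}$, we have for all $|S|\le s$ and all $\beta_S$*
$$\|\hat\beta-\beta^0\|_{\hat\Sigma}^2+\tfrac14\mathrm{pen}(\hat\beta-\beta_S)\le\|\beta_S-\beta^0\|_{\hat\Sigma}^2+2\,\mathrm{pen}_2(\beta_S)+3\Gamma(s)+\frac{6x}n .$$
*Whenever the design is compatible up to $(r,h)$ with constants satisfying (5.4),*
$$\Gamma(s)\le\frac{8\lambda^2s}{\phi^2}+\frac{256sr+h}{n}.\tag{6.1}$$

A certificate of non-minimal cost gives the same inequality, with its own cost in place of $\Gamma(s)$. As in [18], the theorem also bounds the smoothness $\sum_j\|W\hat\beta_j\|_2$ and an $\ell_1/\ell_2$ estimation error. The latter is now measured in the seminorms $\|\cdot\|_{D_j}$. Some such change is needed, because $\beta^0$ need not be identifiable when $r\ge1$.

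An aggregation step removes the need to know $s$, and recovers the cases where only the cone condition of [18] holds. For the penalty with $D_j=\hat\Sigma_j$, let $\hat\phi(S)\ge0$ be the largest constant such that
$$\hat\phi(S)\,\mathrm{pen}_1(\beta_S)\le\lambda\sqrt{|S|}\,\|\beta\|_{\hat\Sigma}\quad\text{whenever}\quad\mathrm{pen}(\beta)\le4\,\mathrm{pen}_1(\beta_S).$$

**Theorem 6.2.** *There are a randomized polynomial time estimator $\tilde\beta$, depending only on $(X,Y,W,\mu,x)$, and an absolute constant $C$ with the following property. With probability at least $1-3e^{-x}$, for all non-empty $S$ and all $\beta_S$,*
$$\|\tilde\beta-\beta^0\|_{\hat\Sigma}^2\le\|\beta_S-\beta^0\|_{\hat\Sigma}^2+3\,\mathrm{pen}_2(\beta_S)+C\min\Big\{\frac{\lambda^2|S|}{\hat\phi^2(S)},\ \Gamma(|S|)\Big\}+C\lambda^2 .$$

Under the hypotheses of Theorem 6.1 of [18], Lemma 5.1 of that paper bounds $\hat\phi(S)$ from below by a constant times $\phi(S)$. So Theorem 6.2 contains the prediction bound of [18] up to absolute constants. By (6.1), it remains informative when $\hat\phi(S)=0$. The leading constant one and the additive form $d+\log p$ are known [10, 11, 19]. The new ingredient is $\Gamma$, together with the bound (6.1).

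The product $sr$ cannot be reduced by choosing the norms differently, even for $T=1$.

**Proposition 6.3.** *Let $T=1$, $s\ge2$ and $r\ge1$. For all large $n$ there is a design with $\hat\Sigma_j=1$ whose Gram matrix has at most $r$ eigenvalues below $1/2$, and for which the following holds. For all non-random $\omega_j\ge0$, the minimizer $\hat\beta$ of $\|Y-X\beta\|_2^2/n+2\sum_j\omega_j|\beta_j|$ satisfies*
$$\mathbb E\|\hat\beta-\beta^0\|_{\hat\Sigma}^2\ge\frac{sr}{8n}$$
*for some $\beta^0\in\{0,1\}^p$ with at most $s$ non-zero entries.*

We do not know whether a polynomial time estimator of another form can do better. Note also that (5.1) is an eigenvalue condition on $\mathcal L$ rather than a cone condition, and that in the random designs below (5.4) requires $s^2\lesssim n$. Kelner et al. [9] give evidence that a quadratic sample size is computationally necessary in a related problem with one small eigenvalue.

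## 7. Typical cases

Let $w_t=t^m$ with $m>1/2$, and take $\mu^2=T_0/n$ and $x=\log p$. Suppose $\beta^0$ has $s$ active groups, each with $\|W\beta_j^0\|_2\le1$. Constants in the examples may depend on $m$. Random designs are independent of $\epsilon$, and Section 6 is applied conditionally on $X$.

**Lemma 7.1.** *Let the rows of $X$ be independent copies of $\Theta\varphi+\tilde{\mathbf x}$. Here $\Theta$ is any fixed matrix, $\varphi\in\mathbb R^h$, $\mathbb E\varphi\varphi^\top=I$ and $\mathbb E\varphi\tilde{\mathbf x}^\top=0$. Put $\tilde\Sigma=\mathbb E\tilde{\mathbf x}\tilde{\mathbf x}^\top$. Suppose that for some scaling $A$:*

- *$\tilde\Sigma_j\preceq A_j^\mu/2$ for all $j$;*
- *$\|\beta\|^2_{\tilde\Sigma}\ge\phi^2\|\beta\|_A^2$ on a subspace of codimension at most $r$;*
- *$\|\varphi\|_2^2\le b$ and $\tilde{\mathbf x}_j^\top(A_j^\mu)^{-1}\tilde{\mathbf x}_j\le b$ for all $j$, almost surely.*

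*Let $\delta=C\sqrt{b\{x+\log(p(T+h))\}/n}$, with $C$ a suitable absolute constant. If $\delta\le1$, then with probability at least $1-e^{-x}$ the design is compatible up to $(r,h)$ with constants $\phi,\delta$.*

In the first two examples, $T=n\le p$.

**Concurvity.** Let the rows be i.i.d., with entries bounded by $\sqrt2$ and second moment matrix $\Sigma$ satisfying $\Sigma_j=I$. Lemma 7.1 applies with $h=0$, $A=2I$, $\phi^2=\rho_{r+1}/2$ and $b=2d$. Take $r=T_0$. With probability at least $1-3/p$,
$$\|\hat\beta-\beta^0\|_{\hat\Sigma}^2=O\bigg(\frac{s}{\min(\rho_{T_0+1},1)}\Big(n^{-\frac{2m}{2m+1}}+\frac{\log p}n\Big)\bigg),$$
provided that, for a small constant $c$,
$$\frac{s}{\rho_{T_0+1}}\le c\,\frac{n^{\frac{2m-1}{2(2m+1)}}}{\sqrt{\log p}}.$$
The $T_0$ smallest eigenvalues have disappeared from both the rate and the restriction on $s$. The power of $n$ in that restriction is the same as in Section 7 of [18].

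**A hidden variable.** Consider an additive model in the co-variables $z_j=u+e_j \pmod 1$. Here $u,e_1,\dots,e_p$ are independent, $u$ is uniform on $[0,1]$ and unobserved, and $e_j$ is uniform on $[-\sigma_j,\sigma_j]$. The widths $\sigma_j\ge0$ are unknown and arbitrary. The entries of a row are $\psi_t(z_j)$, where
$$\psi_{2k-1}(z)=\sqrt2\cos2\pi kz,\qquad\psi_{2k}(z)=\sqrt2\sin2\pi kz .$$
The function $\psi_1(z_1)-\psi_1(z_2)$ shows that the population constant $\phi^2(\{1,2\})$ of [18] is $O(\sigma_1^2+\sigma_2^2)$. The dependence between groups is not of low rank, but the weights make it effectively so.

Let $h\asymp T_0$ be the smallest even integer with $\mu^2h^{2m}\ge2$, and let $\varphi=(\psi_t(u))_{t\le h}$. With $k=\lceil t/2\rceil$,
$$\mathbb E[\psi_t(z_j)\mid u]=a_{j,t}\psi_t(u),\qquad a_{j,t}=\frac{\sin2\pi k\sigma_j}{2\pi k\sigma_j},$$
where $a_{j,t}=1$ if $\sigma_j=0$. Put
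$$\tilde{\mathbf x}_{j,t}=\psi_t(z_j)-a_{j,t}\psi_t(u)1\{t\le h\},\qquad A_j=2\operatorname{diag}(1-a_{j,t}^2).$$
Conditional independence gives $\tilde\Sigma\succeq A/2$, and the choice of $h$ gives $\tilde\Sigma_j\preceq A_j^\mu/2$. For $t\le h$,
$$\tilde{\mathbf x}_{j,t}^2\lesssim\min(1,k\sigma_j)^2\lesssim1-a_{j,t}^2 .$$
The terms with $t>h$ contribute at most $2d$ to $b$. So Lemma 7.1 applies with $r=0$, $\phi^2=1/2$ and $b=O(T_0)$. For $s\le c\sqrt{n/(T_0\log p)}$ we obtain, with probability at least $1-3/p$,
$$\|\hat\beta-\beta^0\|_{\hat\Sigma}^2=O\Big(s\,n^{-\frac{2m}{2m+1}}+\frac{s\log p}{n}\Big),$$
uniformly in the widths. This is the rate for independent co-variables, however strongly the $z_j$ are correlated.

**One dependency.** The gain cannot be had by retuning the original penalty. The following example is in the spirit of those given for the Lasso in [4, 8].

**Proposition 7.2.** *Let $n$ be large, $p=\lfloor\sqrt n\rfloor+2$ and $T\le n/p$. There are a design with $\hat\Sigma_j=I$, whose Gram matrix has only one eigenvalue below 1, and a $\beta^0$ as above with $s=2$, such that the following holds with probability at least $3/4$. For all $\lambda_1,\lambda_2\ge0$, every minimizer $\check\beta$ of*
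$$\|Y-X\beta\|_2^2/n+\lambda_1\sum_j\|\beta_j\|_2+\lambda_2\sum_j\|W\beta_j\|_2$$
*satisfies $\|\check\beta-\beta^0\|_{\hat\Sigma}^2\ge cn^{-1/2}$, where $c>0$ depends only on $m$.*

On this design, Theorem 6.1 with $\Sigma=\hat\Sigma$ and $r=1$ gives the rate $n^{-2m/(2m+1)}$.

## 8. Proofs

We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms.

**Proof of Lemma 3.1.** By Gaussian concentration, a centred Gaussian vector with covariance $K$ has norm at most $\sqrt{\operatorname{tr}K}+\sqrt{2u\|K\|_{\rm op}}$ with probability at least $1-e^{-u}$. Hence $\|P\epsilon\|_2\le\sqrt{\operatorname{tr}P}+\sqrt{2x}$ with probability at least $1-e^{-x}$. This bounds $|\epsilon^\top PX\beta|/n$ by the first term.

Let $K_j$ be the covariance of $g_j=(D_j^\mu)^{-1/2}X_j^\top(I-P)\epsilon/\sqrt n$. By (3.1), for $b\ne0$,
$$\frac{\|(I-P)X_jb\|_2^2/n}{b^\top D_j^\mu b}\le\min\Big\{2,\ \frac{b^\top\hat\Sigma_jb}{\mu^2\|Wb\|_2^2}\Big\}.$$
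By Courant–Fischer, each eigenvalue of $K_j$ is at most 2, and at most the corresponding eigenvalue of $H=\mu^{-2}W^{-1}\hat\Sigma_jW^{-1}$. The eigenvalues of $H$ majorize its diagonal, and $\min(2,\cdot)$ is concave. Therefore
$$\operatorname{tr}K_j\le\sum_t\min(2,H_{tt})\le2d .$$
So with probability at least $1-e^{-x}$,
$$\max_j\|g_j\|_2\le\sqrt{2d}+2\sqrt{x+\log p}\le\lambda\sqrt n/8 .$$
On this event, $|\epsilon^\top(I-P)X\beta|/n\le(\lambda/8)\sum_j\|\beta_j\|_{D_j^\mu}\le\mathrm{pen}(\beta)/8$. □

**Proof of Lemma 4.1.** Summing over the blocks gives $|\beta^\top B\beta|\le[B]_D(\sum_j\|\beta_j\|_{D_j^\mu})^2$, which implies the first claim. For $D=I$, the matrices in the definition of $[B]_D$ have Frobenius norm at most $\|B\|_\infty\sum_t(1+\mu^2w_t^2)^{-1}\le d\|B\|_\infty$. □

**Proof of Lemma 5.1.** By Cauchy–Schwarz, (5.3) and Lemma 4.1,
$$\mathrm{pen}_1^2(\beta_S)\le\lambda^2s\|\beta\|_D^2\le\lambda^2s\kappa\|\beta\|_{\hat\Sigma}^2+\mathrm{pen}^2(\beta)/16 .\qquad\square$$

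**Proof of Theorem 5.2.** If $r=0$, take $D=A$, $P=\Pi$, $\kappa=\phi^{-2}$ and $B=(\Sigma-\hat\Sigma)/\phi^2$. From now on let $r\ge1$.

*Step 1: normalization.* Conditions (3.1) and (5.1)–(5.3) are invariant under invertible linear changes of coordinates within the groups, provided the form $\mu^2W^2$ is transformed along with the others. Call the transformed block diagonal form $\Omega$, and choose the coordinates such that $A+\Omega=I$.

Let $J$ be the spectral projection of $A$ for the interval $[1/2,1]$. It is block diagonal, and
$$J\preceq2A,\qquad I-J\preceq2\Omega .$$
Put $G=2\hat\Sigma/\phi^2$, $E=2(\Sigma-\hat\Sigma)/\phi^2$, $\gamma=2\delta/\phi^2$ and $q=128sr$. Then
$$\|Jv\|_2^2\le v^\top(G+E)v\ \ (v\in\mathcal L),\qquad\|E_{jk}\|_{\rm op}\le\gamma,\qquad s\gamma\sqrt r\le2^{-10}.\tag{8.1}$$

*Step 2: duality.* For a scaling $D\preceq J$, write $\bar D=D+I-J$. Let $\mathcal C$ be the set of pairs $(D,B)$ such that $D\preceq J$ is a scaling with $\operatorname{tr}(J-D)\le q$, and $B$ is symmetric with
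$$\begin{pmatrix}\bar D_j/(32s)&B_{jk}\\B_{kj}&\bar D_k/(32s)\end{pmatrix}\succeq0\quad\text{for all }j,k.$$
Since $\bar D\preceq2(D+\Omega)$, every such pair has $[B]_D\le1/(16s)$.

We claim that $D\preceq4G+B$ for some $(D,B)\in\mathcal C$. The sets $\mathcal C$ and $\{V\succeq0:\operatorname{tr}V=1\}$ are convex and compact. By the minimax theorem, it suffices to find for each $V\succeq0$ a pair in $\mathcal C$ with
$$\langle D,V\rangle\le4\langle G,V\rangle+\langle B,V\rangle.\tag{8.2}$$

*Step 3: the pair for a given $V$.* Diagonalize each $J_jV_{jj}J_j$ on the range of $J_j$, and list all the eigenvalues together in decreasing order. If at most $q$ are positive, let $D$ be $J$ minus the projection on their eigenvectors, and let $B=0$. Then $\langle D,V\rangle=0$, and (8.2) holds.

Otherwise, rescale $V$ so that the $q$-th eigenvalue is 1. Let $F$ be the block diagonal projection on the first $q$ eigenvectors, and $Q=I-F$. Let $D$ have the reciprocal eigenvalues on these $q$ eigenvectors, and agree with $J$ on the range of $Q$. Then $D\preceq J$ and $\operatorname{tr}(J-D)\le q$. Put
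$$\tilde V=\bar D^{1/2}V\bar D^{1/2},\qquad\nu=\sum_{j,k}\|\tilde V_{jk}\|_*,\qquad\tau=\langle D,V\rangle=\langle J,\tilde V\rangle .$$
By construction, $\tau\ge q$ and $\bar D^{1/2}Q=Q$. The diagonal blocks of the positive semidefinite matrix $J\tilde VJ$ have operator norm at most 1, and hence so do all its blocks.

Choose a symmetric $O$ with $\|O_{jk}\|_{\rm op}\le1$ and $\langle O_{jk},\tilde V_{jk}\rangle=\|\tilde V_{jk}\|_*$. Let $B=\bar D^{1/2}O\bar D^{1/2}/(32s)$. Then $(D,B)\in\mathcal C$ and $\langle B,V\rangle=\nu/(32s)$.

*Step 4: removing the shrunken directions from $E$.* We have
$$\|FEF\|_F^2\le\gamma^2\sum_{j,k}\operatorname{rank}F_j\,\operatorname{rank}F_k=\gamma^2q^2 .$$
So $FEF$ has at most $16\gamma^2q^2\le r$ eigenvalues above $1/4$. Let $\mathcal L'$ consist of the vectors in $\mathcal L$ that are orthogonal to the corresponding eigenvectors. Its codimension is at most $2r$. For $v\in\mathcal L'$,
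$$v^\top FEFv\le\tfrac14\|Fv\|_2^2,\qquad 2v^\top FEQv\le\tfrac14\|Fv\|_2^2+4\|FEQv\|_2^2 .$$
Put $E'=QEQ$ and $E''=4QEFEQ\succeq0$. Since $F\preceq J$, (8.1) gives
$$\tfrac12\|Jv\|_2^2\le v^\top(G+E'+E'')v\qquad(v\in\mathcal L').\tag{8.3}$$
The blocks of $E'$ have operator norm at most $\gamma$. Those of $E''$ have operator norm at most $4q\gamma^2$, because at most $q$ blocks of $F$ are non-zero. As $\bar D^{1/2}Q=Q$,
$$\langle E'+E'',V\rangle=\langle E'+E'',\tilde V\rangle\le(\gamma+4q\gamma^2)\nu.\tag{8.4}$$

*Step 5: the exceptional part of $V$.* Write $V=ZZ^\top$. Let $R$ be the orthogonal projection on the orthogonal complement of $\{y:Zy\in\mathcal L'\}$, and put $V'=ZRZ^\top$. The rank of $R$ is at most $2r$, and the columns of $Z(I-R)$ lie in $\mathcal L'$. Sum (8.3) over these columns, and use $D\preceq J$, $G\succeq0$ and $E''\succeq0$. This gives
$$\tfrac12\big(\tau-\langle D,V'\rangle\big)\le\langle G,V\rangle+\langle E'+E'',V\rangle-\langle E',V'\rangle.\tag{8.5}$$

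Let $\tilde Z=\bar D^{1/2}Z$. For symmetric $H$, Cauchy–Schwarz gives
$$|\langle H,\tilde ZR\tilde Z^\top\rangle|\le\sqrt{2r}\,\|\tilde Z^\top H\tilde Z\|_F=\sqrt{2r\operatorname{tr}(H\tilde VH\tilde V)}.$$
For $H=J$, the trace equals $\sum_{j,k}\|J_j\tilde V_{jk}J_k\|_F^2$. This is at most $\nu$, by Step 3 and the inequality $\|\cdot\|_F^2\le\|\cdot\|_{\rm op}\|\cdot\|_*$. Hence
$$\langle D,V'\rangle\le\sqrt{2r\nu}\le\frac q2+\frac{r\nu}q\le\frac\tau2+\frac{r\nu}q .$$
For $H=E'$, the trace equals
$$\sum_{i,j,k,l}\operatorname{tr}(E'_{ij}\tilde V_{jk}E'_{kl}\tilde V_{li})\le\gamma^2\sum_{i,j,k,l}\|\tilde V_{jk}\|_*\|\tilde V_{li}\|_*=\gamma^2\nu^2 .$$
Hence $|\langle E',V'\rangle|\le\sqrt{2r}\,\gamma\nu$.

Inserting these two bounds and (8.4) into (8.5), we find
$$\tau\le4\langle G,V\rangle+\Big(\frac{2r}q+4\gamma(1+\sqrt{2r})+16q\gamma^2\Big)\nu .$$
By (8.1), the factor in brackets is at most $(16+10+2)/(1024s)\le1/(32s)$. This proves (8.2), and with it the claim of Step 2. So (5.3) holds for some $(D,B)\in\mathcal C$, with $\kappa=8/\phi^2$.

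*Step 6: the matrix $P$.* For this $D$, let $F'$ be the block diagonal projection on the eigenvectors in the range of $J$ with eigenvalue below $1/2$. Since $\operatorname{tr}(J-D)\le q$, its rank is at most $2q$. Moreover,
$$I-F'=(J-F')+(I-J)\preceq2(D+\Omega).$$
Let $P$ be the orthogonal projection on the sum of the ranges of $\Pi$ and $XF'$. Then $\operatorname{tr}P\le h+2q$. By (5.2), for all $b$,
$$\|(I-P)X_jb\|_2^2/n\le\|(I-\Pi)X_j(I-F_j')b\|_2^2/n\le\|(I-F'_j)b\|_2^2\le2b^\top(D_j+\Omega_j)b .$$
This is (3.1). □

**Proof of Theorem 6.1.** Work on the event of Lemma 3.1. Put $\Delta=\hat\beta-\beta_S$ and $\zeta=(\sqrt{\operatorname{tr}P}+\sqrt{2x})/\sqrt n$. As in [10], we use that $2X^\top(Y-X\hat\beta)/n$ is a subgradient of the penalty at $\hat\beta$. This gives
$$\|\hat\beta-\beta^0\|_{\hat\Sigma}^2+\|\Delta\|_{\hat\Sigma}^2-\|\beta_S-\beta^0\|_{\hat\Sigma}^2\le2\epsilon^\top X\Delta/n+\mathrm{pen}(\beta_S)-\mathrm{pen}(\hat\beta).$$
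By the triangle inequality,
$$\mathrm{pen}(\beta_S)-\mathrm{pen}(\hat\beta)\le2\,\mathrm{pen}_1(\Delta_S)-\mathrm{pen}(\Delta)+2\,\mathrm{pen}_2(\beta_S).$$
By Lemmas 3.1 and 5.1, the right-hand side of the first display is therefore at most
$$2(\zeta+\lambda\sqrt{s\kappa})\|\Delta\|_{\hat\Sigma}-\tfrac14\mathrm{pen}(\Delta)+2\,\mathrm{pen}_2(\beta_S).$$
The first term is at most $\|\Delta\|_{\hat\Sigma}^2+3(\lambda^2s\kappa+\operatorname{tr}P/n+2x/n)$, which proves the oracle inequality. The bound (6.1) follows from Theorem 5.2. □

**Proof of Theorem 6.2.** Consider $p+1$ procedures: those of Theorem 6.1 for $s=1,\dots,p$, and (1.1) with $D_j=\hat\Sigma_j$. For the last one, (3.1) holds with $P=0$. By the definition of $\hat\phi(S)$, the inequality of Lemma 5.1 holds for it with $s\kappa$ replaced by $|S|/\hat\phi^2(S)$. So the preceding proof applies to it as well.

We clone the sample as in Nemirovski [13]. Draw an independent $\epsilon'\sim\mathcal N(0,I)$. Then $Y^\pm=Y\pm\epsilon'$ are independent and $\mathcal N(X\beta^0,2I)$-distributed. Apply each procedure to $Y^+/\sqrt2$ and multiply the result by $\sqrt2$. Each candidate then satisfies its prediction bound with probability at least $1-2e^{-x}$, with the term $2\,\mathrm{pen}_2$ multiplied by $\sqrt2$ and the remainder by 2. We need this only for the candidate whose bound, minimized over $S$ and $\beta_S$, is smallest. The index of that candidate is non-random.

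Dai et al. [3] prove the following for Q-aggregation. Let $f_0,\dots,f_p\in\mathbb R^n$ be fixed, $Y'\sim\mathcal N(f,\sigma^2I)$ and $f_\theta=\sum_k\theta_kf_k$. Let $\hat\theta$ minimize $\|Y'-f_\theta\|_2^2+\sum_k\theta_k\|Y'-f_k\|_2^2$ over the simplex. Then, with probability at least $1-e^{-x}$,
$$\|f_{\hat\theta}-f\|_2^2\le\min_k\|f_k-f\|_2^2+C\sigma^2\{x+\log(p+1)\}.$$
Apply this to $Y^-$ and the fitted values of the candidates, conditionally on $Y^+$. Let $\tilde\beta$ be the corresponding convex combination of the candidates. □

**Proof of Proposition 6.3.** Divide all vectors in $\mathbb R^n$ by $\sqrt n$, so that the noise is $\xi\sim\mathcal N(0,I/n)$. Let $v_1,\dots,v_s$ be unit vectors forming a regular simplex centred at 0, and let $\Pi_v$ project on their span. Then $\sum_jv_jv_j^\top=\frac s{s-1}\Pi_v$. Take a unit vector $z$ orthogonal to this span, and put
$$u_j=\sqrt{1-a^2}\,v_j+az,\qquad a=\sqrt{r/(sn)} .$$
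The design consists of $r$ mutually orthogonal copies of these $s$ columns. For $a^2\le1/2$, each copy has at most one eigenvalue below $1/2$. The residual $\varrho$ satisfies $|u_j^\top\varrho|\le\omega_j$, with $u_j^\top\varrho=\omega_j$ when $\hat\beta_j>0$. Let $\mathcal E$ be the squared prediction error.

*Case i).* In every copy, $\sum_j\omega_j\le1/(4\sqrt n)$. Take $\beta^0=0$. Within a copy, with $\bar u$ the mean of the $u_j$,
$$\tfrac12\|\Pi_v\varrho\|_2^2\le\sum_j\{(u_j-\bar u)^\top\varrho\}^2\le\sum_j\omega_j^2\le\frac1{16n}.$$
So the copy contributes at least $\frac12\|\Pi_v\xi\|_2^2-\frac1{8n}$ to $\mathcal E$. This has mean at least $s/(8n)$. Now sum over the copies.

*Case ii).* In some copy, $\sum_j\omega_j>1/(4\sqrt n)$. Let $\beta^0$ be the indicator of this copy, so that the signal is $\sqrt{sr/n}\,z$. Let $\bar\beta$ be the mean of the $\hat\beta_j$ in the copy. There are three possibilities.

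- If $\bar\beta\le1/2$, the error along $z$ gives $\mathcal E\ge sr/(4n)$.
- If $\bar\beta>1/2$ and some $\hat\beta_j\le0$, then $\mathcal E\ge\frac12\sum_j(\hat\beta_j-\bar\beta)^2\ge1/8$.
- If all $\hat\beta_j>0$, then $\sum_j\omega_j=\sqrt{sr/n}\,z^\top\varrho$, so that $|z^\top\xi|+\sqrt{\mathcal E}\ge1/(4\sqrt{sr})$.

For large $n$, the event $|z^\top\xi|\le1/(8\sqrt{sr})$ has probability at least $1/2$, and on it $\mathcal E\ge sr/(4n)$ in all three situations. □

**Proof of Lemma 7.1.** We use the matrix Bernstein inequality (Tropp [17]). For independent centred $d_1\times d_2$ matrices with $\|Z_i\|_{\rm op}\le R$,
$$\mathbb P\Big(\big\|\textstyle\sum_iZ_i\big\|_{\rm op}\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2}{2v+2Rt/3}\Big),$$
where $v$ bounds the operator norms of both $\sum_i\mathbb EZ_iZ_i^\top$ and $\sum_i\mathbb EZ_i^\top Z_i$.

Put $y_0=\varphi$ and $y_j=(A_j^\mu)^{-1/2}\tilde{\mathbf x}_j$. Apply the inequality to the centred copies of $y_jy_k^\top$, with $R=2b$ and $v=nb$. With probability at least $1-e^{-x}$, all these empirical means are within $\eta=\delta/2\le1/2$ of their expectations in operator norm.

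Write $X=\Phi\Theta^\top+\tilde X$, and let $\Pi$ project on the range of $\Phi$. Then $(I-\Pi)X=(I-\Pi)\tilde X$, so (5.2) follows from
$$\tilde X_j^\top\tilde X_j/n\preceq\tilde\Sigma_j+\eta A_j^\mu\preceq A_j^\mu .$$
Since $\Phi^\top\Phi/n\succeq I/2$ and $\mathbb Ey_0y_j^\top=0$, we also have $\|\Pi\tilde X_j(A_j^\mu)^{-1/2}\|_{\rm op}^2/n\le2\eta^2$. Take $\Sigma=\tilde\Sigma+X^\top\Pi X/n\succeq\tilde\Sigma$. Then
$$\hat\Sigma-\Sigma=(\tilde X^\top\tilde X/n-\tilde\Sigma)-\tilde X^\top\Pi\tilde X/n,$$
and so $[\hat\Sigma-\Sigma]_A\le\eta+2\eta^2\le\delta$. □

**Proof of Proposition 7.2.** Again divide all vectors by $\sqrt n$. Let $N=p-2$, and let $e_0,e_3,\dots,e_p$ be orthonormal. The first column of group $k\ge3$ is $e_k$. The first columns of groups 1 and 2 are
$$\pm\sqrt{1-\frac1{4N}}\;e_0+\frac1{2N}\sum_{k\ge3}e_k .$$
All other columns are orthonormal and orthogonal to these. The columns span a space of dimension $pT-1$, on which the sum of their outer products is at least the identity. So only one eigenvalue of $\hat\Sigma$ is below 1. Let $\beta_{1,1}^0=\beta_{2,1}^0=1$, with all other entries zero.

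Let $\xi_k$ be the noise along $e_k$, and for $t\ge2$ let $\xi_{j,t}$ be the noise along column $(j,t)$. Put $\zeta_j^2=\sum_{t\ge2}\xi_{j,t}^2/w_t^2$. By Markov's inequality and the law of large numbers, there are $C_0,c_0>0$ such that, for large $n$ and with probability at least $3/4$:

- $\zeta_1+\zeta_2\le C_0/\sqrt n$;
- the set $K=\{k\ge3:\xi_k\le-(2C_0+1)/\sqrt n\}$ has at least $c_0N$ elements.

We work on this event. Put $\ell=\lambda_1+\lambda_2$, and let $\mathcal E$ be the squared prediction error. Twice the vector of inner products of the columns with the residual is a subgradient $g$ of the penalty at $\check\beta$. Hence $|g_{k,1}|\le\ell$ and $g_{j,t}\check\beta_{j,t}\ge0$.

Along $e_k$, $k\ge3$, the signal is $1/N$ and the observation is $y_k=1/N+\xi_k$. The fit is $f_k=\check\beta_{k,1}+\alpha$, where $\alpha=(\check\beta_{1,1}+\check\beta_{2,1})/(2N)$. Since $g_{k,1}=2(y_k-f_k)$, the fit lies between $\alpha$ and $y_k$, and within $\ell/2$ of $y_k$.

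If $\alpha\le3/(4N)$, then $f_k\le3/(4N)$ for $k\in K$. If $\ell\le3C_0/\sqrt n$, then $f_k\le1/N-1/\sqrt n$ for $k\in K$. In both cases $\mathcal E\ge cn^{-1/2}$. It remains to show that $\alpha>3/(4N)$ and $\mathcal E\le1/100$ imply $\ell\le3C_0/\sqrt n$.

Under these two conditions, the error along $e_0$ shows that $\check\beta_{j,1}\ge1/2$ for $j=1,2$. Also $\sum_{t\ge2}\check\beta_{j,t}^2\le1/100$, so $\check\beta_{j,1}\ge0.9\|\check\beta_j\|_2$. For $t\ge2$ we have $2\xi_{j,t}=g_{j,t}+2\check\beta_{j,t}$, and the two terms on the right have the same sign. Therefore
$$\frac{\lambda_2w_t^2|\check\beta_{j,t}|}{\|W\check\beta_j\|_2}\le|g_{j,t}|\le2|\xi_{j,t}| .$$
Dividing by $w_t$, summing squares and using the triangle inequality gives $\lambda_2\check\beta_{j,1}/\|W\check\beta_j\|_2\ge\lambda_2-2\zeta_j$. Thus $g_{j,1}\ge0.9\ell-2\zeta_j$.

On the other hand, the linear dependency between the first columns gives
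$$g_{1,1}+g_{2,1}=\frac1N\sum_{k\ge3}g_{k,1}\le\ell .$$
So $0.8\ell\le2C_0/\sqrt n$, as required. □

## References

[1] Buja, A., Hastie, T. and Tibshirani, R. (1989). Linear smoothers and additive models. *Ann. Statist.* **17** 453–510.

[2] Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R. and Sidford, A. (2015). Uniform sampling for matrix approximation. In *Innovations in Theoretical Computer Science* 181–190.

[3] Dai, D., Rigollet, P. and Zhang, T. (2012). Deviation optimal learning using greedy Q-aggregation. *Ann. Statist.* **40** 1878–1905.

[4] Dalalyan, A. S., Hebiri, M. and Lederer, J. (2017). On the prediction performance of the Lasso. *Bernoulli* **23** 552–581.

[5] d'Aspremont, A. and El Ghaoui, L. (2011). Testing the nullspace property using semidefinite programming. *Math. Program.* **127** 123–144.

[6] Fan, J., Ke, Y. and Wang, K. (2020). Factor-adjusted regularized model selection. *J. Econometrics* **216** 71–85.

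[7] Juditsky, A., Kılınç Karzan, F., Nemirovski, A. and Polyak, B. (2012). Accuracy guaranties for $\ell_1$ recovery of block-sparse signals. *Ann. Statist.* **40** 3077–3107.

[8] Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2023). Feature adaptation for sparse linear regression. In *Advances in Neural Information Processing Systems* **36**.

[9] Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. In *Conference on Learning Theory*.

[10] Koltchinskii, V., Lounici, K. and Tsybakov, A. B. (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.* **39** 2302–2329.

[11] Koltchinskii, V. and Yuan, M. (2010). Sparsity in multiple kernel learning. *Ann. Statist.* **38** 3660–3695.

[12] Meier, L., van de Geer, S. and Bühlmann, P. (2009). High-dimensional additive modeling. *Ann. Statist.* **37** 3779–3821.

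[13] Nemirovski, A. (2000). Topics in non-parametric statistics. In *Lecture Notes in Math.* **1738** 85–277. Springer.

[14] Raskutti, G., Wainwright, M. J. and Yu, B. (2012). Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *J. Mach. Learn. Res.* **13** 389–427.

[15] Suzuki, T. (2012). PAC-Bayesian bound for Gaussian process regression and multiple kernel additive model. In *Conference on Learning Theory*.

[16] Tan, Z. and Zhang, C.-H. (2019). Doubly penalized estimation in additive regression with high-dimensional data. *Ann. Statist.* **47** 2567–2600.

[17] Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** 389–434.

[18] van de Geer, S. (2010). The Lasso with within group structure. *IMS Collections* **7** 235–244.

[19] Yao, Y. and Zhang, C.-H. (2020). Adaptive estimation in high-dimensional additive models with multi-resolution group Lasso. arXiv:2011.06765.

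[20] Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In *Conference on Learning Theory*.
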